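# On the Necessity of Classification Calibration for Multiclass Kernel Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

A multiclass loss is classification calibrated when every sequence of classifiers that minimizes its risk is consistent. A kernel method produces one particular sequence, so it might be consistent without calibration. We show that whether this can happen depends on the kernel. For the Gaussian kernel in any dimension, and for all Matérn kernels in dimension at least four, calibration is necessary. This holds for every convex symmetric loss on scores that sum to zero, and every sequence of regularization parameters. For the Laplace kernel on an interval, and for Lipschitz regularization, it is not necessary: a Fenchel–Young loss only needs the weaker property of admissibility. In particular, there is an analytic convex loss that is universally consistent on $[0,1]$ with the Laplace kernel but not with the Gaussian kernel.

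**Keywords:** multiclass classification, universal consistency, classification calibration, kernel methods

## 1. Introduction

Let $(x_1,y_1),\dots,(x_n,y_n)$ be drawn independently from a distribution $P$ on $\mathcal X\times\{1,\dots,K\}$. A multiclass kernel method computes

$$\hat f_n=\arg\min_f\ \frac1n\sum_{i=1}^n\Psi_{y_i}(f(x_i))+\lambda_n\|f\|^2 \tag{1}$$

and predicts a label with the largest score. Here the components of $f=(f_1,\dots,f_K)$ sum to zero and lie in a reproducing kernel Hilbert space $\mathcal H$, and $\|f\|^2=\sum_y\|f_y\|_{\mathcal H}^2$.

The standard test for such a method is classification calibration of the loss $\Psi$ (Zhang, 2004; Bartlett et al., 2006). Tewari and Bartlett (2007) attach a convex set $\mathcal S$ to the loss. They prove that calibration holds exactly when $\mathcal S$ and all its coordinate projections have a property they call admissibility. Their Example 4 shows that $\mathcal S$ can be admissible while a projection is not. They also prove that calibration is necessary for consistency, but that proof designs function classes which force the learner onto a bad sequence. It does not say what the estimator (1) does.

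We therefore ask whether a kernel method needs calibration and, in particular, whether it needs the projections. Sufficiency is well understood (Steinwart, 2005; Doğan et al., 2016). Necessity has been considered for particular losses. For instance, Glasmachers (2010) argued that the uncalibrated Crammer–Singer machine is universally consistent, and then stated in an erratum that it is not. Other work gives conditions that imply calibration (Duchi et al., 2018; Wang and Scott, 2024), or compares calibration with the correctness of exact minimizers (Finocchiaro et al., 2024; Khurana et al., 2025). Those conditions involve the loss alone. We know of no earlier necessity theorem for (1) with a general multiclass loss, and we show that any such theorem must involve the kernel.

Section 2 fixes the setting. Section 3 contains the main result, Theorem 9: for a class of kernels that includes the Gaussian, an uncalibrated loss is never universally consistent. Section 4 proves Theorem 11, which shows that for another class of regularizers the projections can be ignored. Section 5 gives examples, including one that separates the Gaussian and Laplace kernels. Section 6 lists the cases that remain open.

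### 1.1 Two Classes and Three

With two classes the question is easy. Take the loss $\phi(yf)$ with $\phi$ convex. If $\phi$ has a kink at $0$, or if $\phi'(0)=0$, then $f=0$ minimizes $p_+\phi(f)+p_-\phi(-f)$ for all $p_+$ near $1/2$. When all examples sit at one point, (1) therefore returns $0$ on both sides of $p_+=1/2$. One point is enough to expose the failure, whatever the kernel.

Now let $K\ge3$. For a score vector $v$, let $\Omega(v)$ be the root $t>\max_yv_y$ of $\prod_y(t-v_y)=1$, and put

$$\Psi_y(v)=\Omega(v)-v_y. \tag{2}$$

This loss is analytic, convex and uncalibrated (Section 5.2). The gradient $\pi(v)=\nabla\Omega(v)$ is the probability vector proportional to $(1/\Psi_y(v))_y$, so its entries are ordered like those of $v$.

Suppose that $P$ is supported on finitely many points $c_i$, with empirical weights $\hat w_i$ and label frequencies $\hat p_i$. The solution of (1) satisfies

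$$2\lambda_n\hat f_n=\sum_i\hat w_i\,k(c_i,\cdot)\big(\hat p_i-\pi(\hat f_n(c_i))\big).$$

The left side has norm $O(\sqrt{\lambda_n})$. For a universal kernel $k$, the functions $k(c_i,\cdot)$ are linearly independent. So if $\lambda_n\to0$, then $\pi(\hat f_n(c_i))$ converges to the true conditional distribution. The method is thus consistent on every finitely supported distribution, and a counterexample must use infinitely many points.

Ours rests on the following picture. A smooth function is almost affine on a small scale, so its increments along two nearby parallel segments are proportional. A little data at the ends of one segment can therefore force the scores apart at the ends of the other. An uncalibrated loss has a direction in which it barely prefers the correct label, and so one of those ends is pushed across the decision boundary. We arrange for this to happen at infinitely many scales. A penalty on first derivatives alone does not tie increments together in this way.

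## 2. Regularized Methods and Their Relation to Calibration

Let $K\ge2$, let $V=\{v\in\mathbb R^K:\sum_yv_y=0\}$ with the Euclidean norm $|\cdot|$, and let $\Delta_K$ be the probability simplex. A *loss* is a map $\Psi:V\to\mathbb R_+^K$ with convex components such that $\Psi(\sigma v)=\sigma\Psi(v)$ for every permutation $\sigma$ of the coordinates. It is *order preserving* if $v_y\ge v_{y'}$ implies $\Psi_y(v)\le\Psi_{y'}(v)$. For $p\in\Delta_K$, define

$$\mathcal S=\operatorname{conv}\Psi(V),\qquad L(p)=\inf_{z\in\mathcal S}\langle p,z\rangle,\qquad r_p(v)=\langle p,\Psi(v)\rangle-L(p).$$

The function $L$ is concave and symmetric, and $\inf r_p=0$.

**Definition 1** *The set $\mathcal S$ is **classification calibrated** if, for all $p\in\Delta_K$ and $y\notin\operatorname{argmax}(p)$,*

$$\inf\{\langle p,z\rangle:z\in\mathcal S,\ y\in\operatorname{argmin}(z)\}>L(p).$$

*It is **admissible** if $\operatorname{argmin}(z)\subseteq\operatorname{argmax}(p)$ whenever $z\in\partial\mathcal S$, $p\in\Delta_K$ and $\langle p,z\rangle=L(p)$.*

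Both notions are those of Tewari and Bartlett (2007), the first in the form given by their Lemma 4. Their Theorem 7 states that $\mathcal S$ is calibrated iff its projection $\mathcal S^{(i)}$ onto the first $i$ coordinates is admissible for each $i=2,\dots,K$.

The space $\mathcal X$ is compact and metric. Kernels are continuous and *universal*, meaning that $\mathcal H$ is dense in $C(\mathcal X)$. The unit ball of $\mathcal H$ is then compact in $C(\mathcal X)$. Ties between scores are broken by a fixed measurable rule.

We write $R(f)$ for the probability of error and $R_\Psi(f)$ for the expected loss. Their infima over measurable $f$ are $R^*$ and $R_\Psi^*$, and hats denote empirical averages. The method (1) is *universally consistent* if there is a deterministic sequence $\lambda_n>0$ such that $R(\hat f_n)\to R^*$ in probability for every $P$. Comparison with $f=0$ gives

$$\lambda_n\|\hat f_n\|^2\le\Psi_1(0). \tag{3}$$

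All our positive results choose $\lambda_n$ by the following standard device.

**Lemma 2** *Let $\mathcal G_1,\mathcal G_2,\dots$ be compact subsets of $C(\mathcal X\times\{1,\dots,K\})$. There are integers $m_n\to\infty$ such that, for every $P$, $\sup_{\varphi\in\mathcal G_{m_n}}|\hat{\mathbb E}\varphi-\mathbb E\varphi|\to0$ in probability.*

**Proof** Apply Hoeffding's inequality to a finite $1/m$-net of $\mathcal G_m$. This gives increasing numbers $n_m$, independent of $P$, such that for $n\ge n_m$ the deviation over $\mathcal G_m$ exceeds $3/m$ with probability at most $1/m$. Let $m_n$ be the largest $m$ with $n_m\le n$. ∎

We recall the known direction.

**Proposition 3** *If $\Psi$ is order preserving and $\mathcal S$ is calibrated, then (1) is universally consistent with every universal kernel.*

**Proof** Apply Lemma 2 to the functions $(x,y)\mapsto\Psi_y(f(x))$ with $\|f\|^2\le m\Psi_1(0)$, and take $\lambda_n=1/m_n$. Then $R_\Psi(\hat f_n)\le R_\Psi(g)+o_P(1)$ for every $V$-valued $g$ with components in $\mathcal H$. By truncation, Lusin's theorem and universality, $R_\Psi(g)$ can be made arbitrarily close to $R_\Psi^*$.

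The hypotheses give $\inf\{r_p(v):y\in\operatorname{argmax}(v)\}>0$ whenever $y\notin\operatorname{argmax}(p)$. Under this condition, convergence of $R_\Psi$ to $R_\Psi^*$ implies convergence of $R$ to $R^*$ (Zhang, 2004, Theorem 3). ∎

## 3. A Characterization of Consistency for Rigid Kernels

In this section $\mathcal X=[0,1]^d$. Given $T>0$, the *defect* of a function $g$ on a quadruple of points $(x^+,x^-,w^+,w^-)$ is

$$g(x^+)-g(x^-)-T\big(g(w^+)-g(w^-)\big).$$

We need kernels for which a nonzero defect is expensive, while values with zero defect are cheap.

**Definition 4** *A kernel is **rigid** if the following holds for all distinct interior points $c_1,\dots,c_M$, all finite sets $F\subset\mathcal X\setminus\{c_1,\dots,c_M\}$, all positive $T\ne1$ and all $\varepsilon>0$. There is an integer $N$ such that, for every sufficiently small $\lambda>0$, one can place $N$ quadruples within distance $\varepsilon$ of each $c_i$ with these properties.*

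*(a) For every $g\in\mathcal H$, the mean absolute defect over the $MN$ quadruples is at most $\varepsilon\sqrt\lambda\,\|g\|$.*

*(b) Let $\alpha^\pm$, $\beta^\pm$ and $\phi_x$ $(x\in F)$ be numbers in $[-1,1]$ with $\alpha^+-\alpha^-=T(\beta^+-\beta^-)$. Then some $g\in\mathcal H$ with $\sqrt\lambda\,\|g\|\le\varepsilon$ is within $\varepsilon$ of $\alpha^\pm$ at every $x^\pm$, of $\beta^\pm$ at every $w^\pm$, and of $\phi_x$ at every $x\in F$.*

**Proposition 5** *The Gaussian kernel is rigid for every $d$. The Matérn kernel of smoothness $\nu>0$ is rigid if $d\ge2$ and $\nu+d/2>2$, or if $d=1$ and $\nu>2$. The bandwidth is arbitrary in each case.*

**Proof** The proof is in Appendix A. ∎

In particular, for $d\ge4$ every Matérn kernel is rigid, including the Laplace kernel ($\nu=1/2$).

We turn to the loss. Let $\tau$ exchange the first two coordinates, and write

$$e=e_1-e_2,\qquad u(v)=v_1-v_2,\qquad G=\sum_y\Psi_y.$$

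Thus $v-\tau v=u(v)e$. We will use one elementary fact twice.

$(*)$ *The convex hull of the permutations of a nonzero vector with zero sum contains a neighbourhood of $0$ in the space of such vectors.*

Indeed, averaging over the permutations that send a fixed largest entry to position $y$ gives $c(e_y-\mathbf 1/K)$, with $c>0$ independent of $y$.

**Lemma 6** *If $\mathcal S$ is not calibrated, there are $p,\bar p\in\Delta_K$ with $\operatorname{argmax}(p)=\{1\}$ and $\tau\bar p=\bar p$ such that*

$$0.95\,r_{\bar p}\le r_p\le1.05\,r_{\bar p}\quad\text{on }V.$$

**Proof** After relabelling, there are $p^0$ with $p_1^0=\max_yp^0_y>p_2^0$ and points $z^{(n)}\in\mathcal S$ such that $2\in\operatorname{argmin}(z^{(n)})$ and $\langle p^0,z^{(n)}\rangle\to L(p^0)$. Let $A=\{2\}\cup\{y:p^0_y>p^0_2\}$. For $y\in A$, exchanging coordinates $y$ and $2$ of $z^{(n)}$ lowers the inner product by

$$(p_y^0-p_2^0)(z_y^{(n)}-z_2^{(n)})\ge0.$$

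The new point is still in $\mathcal S$, so $z_y^{(n)}-z_2^{(n)}\to0$.

Obtain $\bar p$ by replacing the entries of $p^0$ indexed by $A$ with their mean. Then $\bar p_1=\bar p_2=\max_y\bar p_y$. Also $\langle\bar p-p^0,z^{(n)}\rangle\to0$, so $L(\bar p)\le L(p^0)$.

By concavity and symmetry, $L\ge L(p^0)$ on the convex hull of the permutations of $p^0$. By $(*)$, applied to the coordinates in $A$, this hull contains $\bar p\pm\delta e$ for some $\delta>0$. The concave function $L$ is no larger at the midpoint of this segment than at its ends, so it is constant on the segment. Hence

$$r_{\bar p+s\delta e}=r_{\bar p}+s\delta(\Psi_1-\Psi_2),\qquad |s|\le1.$$

Nonnegativity at $s=\pm1$ gives $\delta|\Psi_1-\Psi_2|\le r_{\bar p}$. Take $p=\bar p+\delta e/20$. ∎

Call $\Psi$ *degenerate* if $0$ minimizes $\Psi_1$, and hence every $\Psi_y$.

**Lemma 7** *If $\Psi$ is not degenerate, then $G(v)\to\infty$ as $|v|\to\infty$. Moreover, there is a $q\in\Delta_K$ with positive entries such that $u>0$ at every minimizer of $r_q$.*

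**Proof** If $G$ does not tend to infinity, its recession cone contains a nonzero vector (Rockafellar, 1970, Section 8). This cone is convex and symmetric, so it equals $V$ by $(*)$. Then each $\Psi_y$ is bounded and convex, hence constant, and $\Psi$ is degenerate.

For positive $q$, the minimizers of $r_q$ therefore form a nonempty compact convex set. If this set misses $\{u=0\}$, then $q$ or $\tau q$ has the required property.

Suppose instead that every positive $q$ has a minimizer $v$ with $u(v)=0$, so that $\Psi_1(v)=\Psi_2(v)$. If a positive $q'\in\Delta_K$ differs from $q$ only in its first two entries, then $L(q')\le\langle q',\Psi(v)\rangle=L(q)$. Exchanging the roles of $q$ and $q'$ gives equality. The same holds for any two labels, so $L$ is constant on the open simplex.

Since $0$ minimizes the symmetric convex function $G$, that constant is $L(\mathbf 1/K)=\Psi_1(0)$. Letting $q\to e_1$ in $\langle q,\Psi(v)\rangle\ge\Psi_1(0)$, for arbitrary $v$, shows that $\Psi$ is degenerate. ∎

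The next lemma makes the picture of Section 1.1 precise.

**Lemma 8** *Suppose $\Psi$ is not degenerate and $\mathcal S$ is not calibrated. Take $p$ and $q$ from Lemmas 6 and 7. For every $\eta>0$ there are $\eta'\in(0,\eta]$ and $\kappa,\gamma,T>0$, with $T\ne1$, such that the functions*

$$J=\tfrac34(r_p+\eta'G)(v^+)+\tfrac14(r_p+\eta'G)(v^-)+\eta\,r_q(a^+)+\eta\,r_{\tau q}(a^-),$$

$$D=v^+-v^--T(a^+-a^-)$$

*of $(v^+,v^-,a^+,a^-)\in V^4$ have these properties.*

*(i) At some point, $D=0$ and $J\le1.05\kappa$.*

*(ii) If $|u(D)|\le\gamma$ and $J\le1.2\kappa$, then $u(v^-)<0$.*

**Proof** Let $a$ be a minimizer of $r_q$ at which $u$ is smallest, and put $u_0=u(a)>0$. The sublevel sets of $r_q$ are compact, so there is a $\kappa_0>0$ such that

$$r_q(b)\le\kappa_0\ \Longrightarrow\ u(b)\ge0.95u_0. \tag{4}$$

Since $\inf r_{\bar p}=0$, we can choose $\eta'\in(0,\eta]$ so that $\bar r=r_{\bar p}+\eta'G$ has minimum at most $\eta\kappa_0/80$. Lemma 6 gives $0.95\bar r\le r_p+\eta'G\le1.05\bar r$. The function

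$$\varrho(t)=\min\{\bar r(v):u(v)=t\}$$

is finite, even and convex, and it tends to infinity. In particular $\varrho(0)=\min\bar r$. Choose $t>0$, with $t\ne u_0$, such that $\kappa=\varrho(t)$ lies in $[\eta\kappa_0/4,\eta\kappa_0/2]$. Then $\varrho(0)\le\kappa/20$. Put $T=t/u_0$ and $\gamma=t/10$.

For (i), take the point $(v,\tau v,a,\tau a)$, where $v$ attains $\varrho(t)$.

For (ii), the bound on $J$ gives $r_q(a^+)\le\kappa_0$ and $r_q(\tau a^-)\le\kappa_0$. By (4), $u(a^+)-u(a^-)\ge1.9u_0$, and so $u(v^+)-u(v^-)\ge1.8t$. If $u(v^-)\ge0$, convexity of $\varrho$ gives

$$\bar r(v^+)\ge\varrho(1.8t)\ge\kappa+0.8(\kappa-\kappa/20)=1.76\kappa.$$

Then $J\ge\frac34\cdot0.95\cdot1.76\kappa>1.2\kappa$, a contradiction. ∎

**Theorem 9** *Let $k$ be a rigid universal kernel and $\Psi$ a loss. If $\mathcal S$ is not calibrated, then for every sequence $\lambda_n>0$ there is a distribution with*

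$$\limsup_n\mathbb E R(\hat f_n)>R^*.$$

*Consequently, for an order preserving loss, (1) is universally consistent iff all of $\mathcal S^{(2)},\dots,\mathcal S^{(K)}$ are admissible.*

**Proof** The second claim follows from the first, Proposition 3, and Theorem 7 of Tewari and Bartlett (2007). A degenerate loss gives $\hat f_n=0$, so assume that $\Psi$ is not degenerate.

*Step 1: parameters that do not vanish.* Suppose $\lambda_n\ge\lambda_0>0$ infinitely often, and consider only such $n$. Choose distinct points $c,c'$ with $k(c,c')>0$.

If every example is $(c,1)$, the solution is $k(c,\cdot)v$, where $-2\lambda_nv\in\partial\Psi_1(k(c,c)v)$. The subdifferential has a closed graph and $0\notin\partial\Psi_1(0)$, so $\lambda_n|v|$ is bounded away from zero. Uniqueness gives $v_2=\dots=v_K$, and hence $|u(v)|\ge|v|$.

Now replace a fraction $\varepsilon$ of the examples by $(c',2)$. On the ball $\|f\|^2\le\Psi_1(0)/\lambda_0$, this adds an $O(\varepsilon)$-Lipschitz function to the objective. By strong convexity, the solution moves by $O(\varepsilon/\lambda_n)$. For small $\varepsilon$, the values $u(\hat f_n(c))$ and $u(\hat f_n(c'))$ therefore have the same strict sign, and one of the two points is misclassified. A distribution with a small fixed mass on $(c',2)$ and the rest on $(c,1)$ proves the claim. From now on, assume $\lambda_n\to0$.

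*Step 2: a space of distributions.* Take $p$ and $q$ as in Lemma 8. Let $\mathcal Z$ be the set of pairs $(\mu,Q)$, where $\mu$ is a probability measure on $\mathcal X$ and $Q$ is a finite, nonnegative, purely atomic measure on $\mathcal X\times\{1,\dots,K\}$. Use the Wasserstein metric for $\mu$ and the $\ell^1$ metric for $Q$. Then $\mathcal Z$ is complete. With each pair associate

$$P=\frac{\mu\otimes p+Q}{1+\|Q\|_1},\qquad W_n(\mu,Q)=\mathbb E\,\mu\{x:u(\hat f_n(x))<0\},$$

where the sample is drawn from $P$.

For fixed $n$, the objective in (1) depends continuously on the sample, uniformly over the ball (3). By strong convexity, so does $\hat f_n$. The set of pairs (sample, $x$) with $u(\hat f_n(x))<0$ is therefore open. Since $P^n\otimes\mu$ is weakly continuous in $(\mu,Q)$, the function $W_n$ is lower semicontinuous. Hence the sets

$$U_m=\bigcup_{n\ge m}\{W_n>1/100\}$$

are open. Steps 3 and 4 show that they are dense.

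*Step 3: a perturbation.* It suffices to approximate pairs $(\mu_0,Q_0)$ of the following form, since they are dense. The measure $\mu_0$ is uniform on distinct interior points $c_1,\dots,c_M$. The set of atoms of $Q_0$ is $F\times\{1,\dots,K\}$, where $F$ is finite and contains no $c_i$.

Fix a small $\eta$ and apply Lemma 8. Then fix a small $\varepsilon$, as specified below. For large $n$, Definition 4 with $\lambda=\lambda_n$ gives quadruples $(x_j^+,x_j^-,w_j^+,w_j^-)$ for $j=1,\dots,I$, where $I=MN$ does not depend on $n$. Put

$$\mu_n=\frac1I\sum_j\Big(\tfrac34\delta_{x_j^+}+\tfrac14\delta_{x_j^-}\Big),$$

$$Q_n=Q_0+\eta'\mu_n\otimes\mathbf 1+\frac\eta I\sum_j\Big(\delta_{w_j^+}\otimes q+\delta_{w_j^-}\otimes\tau q\Big).$$

Then $\mu_n$ is within $\varepsilon$ of $\mu_0$, and $\|Q_n-Q_0\|_1\le(K+2)\eta$. It remains to show that $W_n(\mu_n,Q_n)>1/100$ for large $n$.

*Step 4: the solution for the perturbed distribution.* Write $J_j(f)$ and $D_j(f)$ for $J$ and $D$ evaluated at the values of $f$ on the $j$th quadruple. The number $Z=1+\|Q_n\|_1$ depends on neither $n$ nor $\varepsilon$. For the distribution associated with $(\mu_n,Q_n)$,

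$$Z\big(R_\Psi(f)+\lambda_n\|f\|^2\big)=C_0+\Lambda(f),$$

where $C_0$ does not depend on $n$ and

$$\Lambda(f)=\frac1I\sum_jJ_j(f)+\sum_{x\in F}\rho_x(f(x))+Z\lambda_n\|f\|^2.$$

Here $\rho_x$ is the function $\sum_yQ_0(x,y)\Psi_y$ minus its minimum, which is attained by Lemma 7.

Take as target values the point in Lemma 8(i) on every quadruple, and a minimizer of $\rho_x$ at each $x\in F$. Apply Definition 4(b), after a fixed rescaling, to their coordinates in an orthonormal basis of $V$. If $\varepsilon$ is small enough, continuity gives functions $g_n$ with $\Lambda(g_n)\le1.06\kappa$.

The distribution is a mixture of a fixed number of point masses, with weights independent of $n$. With probability tending to one, each empirical weight is within a factor $1\pm n^{-1/3}$ of the true weight. Since the loss is nonnegative, the same is then true of $\hat R_\Psi(f)$ and $R_\Psi(f)$ for all $f$ at once. Comparing $\hat f_n$ with $g_n$, we obtain

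$$\Lambda(\hat f_n)\le1.1\kappa$$

with probability tending to one.

On this event, Markov's inequality shows that $J_j(\hat f_n)\le1.2\kappa$ for at least $1/12$ of the indices. Also, Definition 4(a) applied to $u\circ\hat f_n$ gives

$$\frac1I\sum_j|u(D_j(\hat f_n))|\le\varepsilon\sqrt{2\lambda_n}\,\|\hat f_n\|\le\varepsilon\sqrt{2.2\kappa}.$$

We choose $\varepsilon$ so that this is at most $\gamma/24$. Then $|u(D_j(\hat f_n))|>\gamma$ for at most $1/24$ of the indices. By Lemma 8(ii), $u(\hat f_n(x_j^-))<0$ for at least $1/24$ of the indices. These points have $\mu_n$-mass at least $1/96$, so $W_n(\mu_n,Q_n)>1/100$ for large $n$.

*Step 5: conclusion.* The nonatomic measures form a dense $G_\delta$ among the probability measures on the cube. By Baire's theorem, there is a pair $(\mu,Q)\in\bigcap_mU_m$ with $\mu$ nonatomic. Since $Q$ is carried by a countable set, the conditional distribution of the label is $p$ at $\mu$-almost every point. Label $1$ is not predicted where $u(\hat f_n)<0$. Hence, for infinitely many $n$,

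$$\mathbb ER(\hat f_n)-R^*\ge\frac{p_1-\max_{y\ne1}p_y}{100(1+\|Q\|_1)}>0.\qquad ∎$$

## 4. A Sufficient Condition for Consistency without Calibration

We return to a general compact metric space $\mathcal X$, and allow the norm in (1) to be a Banach norm. If the minimizer is not unique, $\hat f_n$ is any measurable choice.

**Definition 10** *Let $\mathcal B$ be a normed space that is dense in $C(\mathcal X,V)$, contains the constants, and has a unit ball that is compact in the uniform norm. Its norm is **contractive** if $\Phi\circ f\in\mathcal B$ and $\|\Phi\circ f\|\le\|f\|$ for every $f\in\mathcal B$ and every smooth $1$-Lipschitz map $\Phi:V\to V$ with $\Phi(0)=0$.*

This is the contraction property familiar from Dirichlet forms (Fukushima et al., 2011). The Lipschitz norm $\sup|f|+\operatorname{Lip}(f)$ is contractive on every $\mathcal X$. So is the norm of the Laplace kernel $e^{-|x-x'|/b}$ on $[0,1]$, because

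$$2\|f\|^2=|f(0)|^2+|f(1)|^2+\int_0^1\big(b|f'|^2+b^{-1}|f|^2\big)\,dx.$$

Call a loss *canonical* if

$$\Psi_y(v)=\Omega(v)-v_y,\qquad\Omega(v)=\max_{p\in\Delta_K}\{\langle p,v\rangle+L(p)\}.$$

These are the Fenchel–Young losses of Blondel et al. (2020), up to an additive constant. Every loss has a canonical version with the same function $L$ (Duchi et al., 2018, Proposition 3).

**Theorem 11** *If $\Psi$ is canonical, $\mathcal S$ is admissible and the norm is contractive, then (1) is universally consistent.*

Without calibration, a small $\Psi$-risk does not imply a small error. We instead use the optimality of $\hat f_n$ against a perturbation built from its own predictions. The idea of testing against a monotone function of the solution comes from elliptic equations (Brezis and Strauss, 1973).

**Proof** Regard $\Omega$ as a function on $\mathbb R^K$. Each $\pi\in\partial\Omega(v)$ lies in $\Delta_K$, and $v$ minimizes $\langle\pi,\Psi(\cdot)\rangle$. So $\Psi(v)\in\partial\mathcal S$, and admissibility gives

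$$\operatorname{argmax}(v)\subseteq\operatorname{argmax}(\pi). \tag{5}$$

Fix an integer $m\ge2$, and let $\hat f$ solve (1) with $\lambda=1/m$. By (3), its values lie in a ball of some radius $B_m$. By (5), compactness and the closed graph of $\partial\Omega$, there is a $\delta>0$ such that, for $|v|\le B_m$ and $\pi\in\partial\Omega(v)$,

$$v_y\ge\max_{y'}v_{y'}-2\delta\ \Longrightarrow\ \pi_y\ge\max_{y'}\pi_{y'}-1/m. \tag{6}$$

Choose $\beta$ with $Ke^{-\beta\delta}\le1/m$. For each label $j$, define $s^j:V\to\Delta_K$ by

$$s_y^j(v)\propto\exp\big(\beta(v_y+\delta\,\mathbf 1[y=j])\big).$$

The labels that violate the premise of (6) have total weight at most $1/m$ under $s^j(v)$. Therefore

$$\langle\pi,s^j(v)\rangle\ge\max_y\pi_y-2/m\qquad(|v|\le B_m,\ \pi\in\partial\Omega(v)). \tag{7}$$

The choice of $\beta$ also gives

$$s_j^j(v)\ge1/2\quad\text{if }j\in\operatorname{argmax}(v). \tag{8}$$

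Let $g:\mathcal X\to\Delta_K$ satisfy $g-\mathbf 1/K\in\mathcal B$, and put $C_g=\max_{p\in\Delta_K}\|g-p\|$. Consider

$$f_t=\hat f+t(g-s^j\circ\hat f),\qquad0<t\le1/\beta.$$

The Jacobian of $s^j$ is symmetric, with eigenvalues in $[0,\beta]$. So the map $v\mapsto v-t(s^j(v)-s^j(0))$ is $1$-Lipschitz on $V$ and fixes $0$. Contractivity gives

$$\|f_t\|\le\|\hat f\|+tC_g.$$

The right derivative of $\Omega(f_t(x))$ at $t=0$ is the maximum of $\langle\pi,g(x)-s^j(\hat f(x))\rangle$ over $\pi\in\partial\Omega(\hat f(x))$. By (7), this is at most $2/m$. The objective at $f_t$ is no smaller than at $\hat f$. Letting $t\downarrow0$ and using (3), we get

$$\hat{\mathbb E}\,g_Y(X)-\hat{\mathbb E}\,s_Y^j(\hat f(X))\le\frac2m+2C_g\sqrt{\frac{\Psi_1(0)}m}. \tag{9}$$

Let $\mathcal G_m$ consist of the functions $(x,y)\mapsto s^j_y(f(x))$, with $j$ any label and $\|f\|^2\le m\Psi_1(0)$. Take $m_n$ from Lemma 2 and $\lambda_n=1/m_n$. Write $p(x)$ for the conditional distribution of the label. Then (9) yields

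$$\mathbb E_X\langle p(X),s^j(\hat f_n(X))\rangle\ge\mathbb E_X\langle p(X),g(X)\rangle-o_P(1).$$

The indicator vector of a Bayes rule can be approximated in $L^1$ by continuous maps into the open simplex. These can in turn be approximated uniformly by functions $g$ as above. Hence, for each $j$,

$$\mathbb E_X\sum_ys_y^j(\hat f_n(X))\Big(\max_{y'}p_{y'}(X)-p_y(X)\Big)\to0$$

in probability. By (8), $R(\hat f_n)-R^*$ is at most twice the sum of these $K$ quantities. ∎

## 5. Examples

### 5.1 Example 1

Tewari and Bartlett (2007, Table 1) decide calibration for four families built from a binary loss $\phi$: those of Crammer and Singer, of Weston and Watkins, of Lee, Lin and Wahba, and the losses $\phi(v_y)$. The last two are defined on $V$. The first two depend only on differences of scores, and subtracting the mean score does not increase the norm, so their kernel solutions also take values in $V$. All four are order preserving when $\phi$ is nonincreasing.

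Theorem 9 thus turns each negative entry of that table into a statement about the algorithm. With a rigid kernel, no sequence $\lambda_n$ makes the method universally consistent.

### 5.2 Example 2

Let $K\ge3$ and consider the loss (2). If $z=\Psi(v)$, then $\prod_yz_y=1$. The inequality of arithmetic and geometric means gives

$$\Omega(v)-\langle p,v\rangle=\langle p,z\rangle\ge K\Big(\prod_yp_y\Big)^{1/K},$$

with equality when $p_y\propto1/z_y$. So the loss is canonical, with $L(p)=K(\prod_yp_y)^{1/K}$, and in particular it is convex. Its set is

$$\mathcal S=\Big\{z\in\mathbb R_+^K:\prod_yz_y\ge1\Big\},$$

which is the set in Example 4 of Tewari and Bartlett (2007).

This set is admissible, since the only normal at a boundary point $z$ is proportional to $(1/z_y)_y$. It is not calibrated: take $p=(2/3,1/3,0,\dots,0)$, and let $z_1=z_2\to0$ while the other coordinates grow. Theorems 9 and 11 now give the following.

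**Corollary 12** *For $K\ge3$, the loss (2) is universally consistent with the Laplace kernel on $[0,1]$, and with Lipschitz regularization on any compact metric space. It is not universally consistent with the Gaussian kernel on $[0,1]^d$ for any $d\ge1$, nor with the Laplace kernel on $[0,1]^d$ for any $d\ge4$.*

### 5.3 Example 3

Theorem 11 can fail for a loss that is not canonical. For $K\ge3$, the loss $\Psi_y(v)=e^{-v_y}$ has the same set $\mathcal S$ as Example 2. Use the Laplace kernel, take distinct points $c,c'$, and put $\rho=k(c,c')\in(0,1)$. Give the pairs $(c,1),(c,2),(c',2)$ probabilities $w_1,w_2,w_3$ with

$$1<w_1/w_2<1+\rho/3,\qquad w_3>w_2.$$

With probability tending to one, the empirical weights $\hat w_i$ satisfy the same inequalities. For any $\lambda$, the solution $f$ is the projection onto $V$ of

$$\big(\alpha k(c,\cdot),\ \beta k(c,\cdot)+\gamma k(c',\cdot),\ 0,\dots,0\big),$$

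where $2\lambda(\alpha,\beta,\gamma)=(\hat w_1e^{-f_1(c)},\hat w_2e^{-f_2(c)},\hat w_3e^{-f_2(c')})$.

Suppose $f_1(c)\ge f_2(c)$. Then $\beta+\rho\gamma\le\alpha\le(1+\rho/3)\beta$, so $\gamma\le\beta/3$. It follows that

$$f_2(c)-f_2(c')=\frac{1-\rho}K\big((K-1)(\beta-\gamma)-\alpha\big)\ge0.$$

This gives $\gamma/\beta\ge\hat w_3/\hat w_2>1$, a contradiction. So the Bayes label is not predicted at $c$.

### 5.4 Example 4

Theorem 9 can fail if the scores are not required to sum to zero. For $v\in\mathbb R^K$ with mean entry $\bar v$, let

$$\ell_y(v)=\sum_{y'}e^{v_{y'}-v_y},\qquad\Psi_y(v)=\omega(\bar v)\,\ell_y(v).$$

Here $\omega(s)=1/\log\log s$ for $s\ge16$, and $\log\omega$ is continued to the left along its tangent line. Since $\log\omega$ is convex, so is $\Psi_y$. Since $\Psi(s\mathbf 1)\to0$ as $s\to\infty$, the loss is not calibrated.

Yet the unconstrained method is universally consistent with every universal kernel. By (3), the mean score of $\hat f_n$ is at most $C\lambda_n^{-1/2}$. Take $h\in\mathcal H$ with $h\ge1$, and a $V$-valued $g$ with components in $\mathcal H$. Comparing $\hat f_n$ with $g+\lambda_n^{-1/4}h\mathbf 1$ gives

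$$\omega(C\lambda_n^{-1/2})\,\hat R_\ell(\hat f_n)\le\omega(\lambda_n^{-1/4})\,\hat R_\ell(g)+O(\lambda_n^{1/2}).$$

As $\lambda_n\to0$, the two values of $\omega$ have ratio tending to one, and both dominate $\lambda_n^{1/2}$. Hence $\hat R_\ell(\hat f_n)\le\hat R_\ell(g)+o(1)$. The pairwise exponential loss $\ell$ is order preserving and calibrated (Zhang, 2004), so the proof of Proposition 3, applied to $\ell$, completes the argument.

### 5.5 Summary of Examples

Table 1 compares the last three examples. None of these losses is calibrated.

| Example | Scores sum to zero | Rigid kernel | Laplace kernel on $[0,1]$ |
|---|---|---|---|
| 2 | yes | × | ✓ |
| 3 | yes | × | × |
| 4 | no | ✓ | ✓ |

Table 1: Universal consistency of three uncalibrated losses. Examples 2 and 3 have the same set $\mathcal S$.

## 6. Conclusion

For rigid kernels, the geometric condition of Tewari and Bartlett characterizes consistency of the algorithm itself, and no projection can be inadmissible. For contractive norms and canonical losses, admissibility of $\mathcal S$ alone is enough. Universal consistency of a multiclass kernel method is therefore not determined by the loss together with universality of the kernel.

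Several cases remain open. Proposition 5 omits the rougher Matérn kernels in dimensions one to three, including the Laplace kernel for $d=2,3$. Theorem 9 concerns a fixed kernel and a deterministic sequence $\lambda_n$, so it does not cover parameters chosen from the data. Finally, the distribution it produces is not shown to have a density, and we do not know whether calibration remains necessary when one is assumed.

## Appendix A.

We prove Proposition 5. Put $l=1$ if $d\ge2$ and $l=2$ if $d=1$. Define a model quadruple $(\xi^+,\xi^-,\zeta^+,\zeta^-)$ by

$$\xi^\pm=e_1\pm Te_2,\quad\zeta^\pm=\pm e_2\quad(d\ge2),\qquad\xi^\pm=\pm T,\quad\zeta^\pm=\pm1\quad(d=1).$$

In both cases, the values that polynomials of degree at most $l$ take on this quadruple are exactly those with zero defect. For $d=1$ this uses $T\ne1$. Given the data in Definition 4(b), let $\chi$ be such a polynomial with $\chi(\xi^\pm)=\alpha^\pm$ and $\chi(\zeta^\pm)=\beta^\pm$. We take it to depend on at most the first two variables, with coefficients bounded in terms of $T$.

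Below, constants $C$ may depend on the kernel, on $T$, on the $c_i$ and on $F$.

**Lemma 13** *Suppose $\mathcal H$ is a dense subspace of $C^l(\mathcal X)$ and its unit ball is relatively compact there. Then the kernel is rigid.*

**Proof** Take $N=1$ and the quadruples $(c_i+h\xi^\pm,c_i+h\zeta^\pm)$, where $h^l=B\sqrt\lambda$ and $B$ is a constant chosen below. The derivatives of order $l$ are equicontinuous on the unit ball. By Taylor's theorem, every defect is at most $o(h^l)\|g\|$, uniformly in $g$. This gives (a) for small $\lambda$.

For (b), consider the linear map that sends $g\in\mathcal H$ to its values on $F$ and its Taylor polynomials of degree $l$ at the $c_i$. Its range is dense in a finite-dimensional space, so it is onto. Split $\chi$ into homogeneous parts $\chi_0,\dots,\chi_l$. Choose $g_j\in\mathcal H$, of norm at most $C$, with Taylor polynomial $\chi_j(x-c_i)$ at each $c_i$. On $F$, let $g_0$ take the values $\phi_x$ and let the other $g_j$ vanish.

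Put $g=\sum_jh^{-j}g_j$. It has the required values on $F$, and $g(c_i+ht)=\chi(t)+o(1)$ at the four model points $t$, uniformly in the data. For $h\le1$ we have $\sqrt\lambda\,\|g\|\le3C/B$. Take $B=3C/\varepsilon$. ∎

The Gaussian space embeds continuously in $C^{l+1}(\mathcal X)$ and contains every polynomial multiplied by a fixed Gaussian (Steinwart and Christmann, 2008, Chapter 4). So Lemma 13 applies to it.

The Matérn space is the Sobolev space $H^\sigma(\mathcal X)$ with $\sigma=\nu+d/2$, up to an equivalent norm (Wendland, 2005, Chapter 10). By the Sobolev embedding theorem, Lemma 13 applies when $\nu>l$. The remaining case of Proposition 5 is the following.

**Lemma 14** *The Matérn kernel is rigid if $0<\nu\le1$ and $\sigma=\nu+d/2>2$.*

**Proof** Here $d\ge3$. We use the fact that functions in $H^\sigma$ are continuously differentiable on almost every two-dimensional slice.

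Write the points of $E=[-1,1]^d$ as $(t,z)$ with $t\in\mathbb R^2$, and fix $0<\theta<\min\{1,\sigma-2\}$. Extension to $\mathbb R^d$, Plancherel's theorem and the embedding $H^\sigma(\mathbb R^2)\subset C^{1,\theta}(\mathbb R^2)$ give

$$\int\|g(\cdot,z)\|_{C^{1,\theta}}^2\,dz\le C\|g\|_{H^\sigma(E)}^2.$$

Regard the model points as points of $\mathbb R^2$. For small $h$, consider the quadruples $((h\xi^\pm,z),(h\zeta^\pm,z))$ with $z\in[-\frac12,\frac12]^{d-2}$. By Taylor's theorem and the Cauchy–Schwarz inequality, the mean absolute defect over $z$ is at most

$$Ch^{1+\theta}\|g\|_{H^\sigma(E)}. \tag{10}$$

Since $\sigma>d/2$, the unit ball of $H^\sigma(E)$ is equicontinuous. So (10) remains true, with $C$ doubled, for the mean over a fine enough grid of $N=N(h)$ values of $z$. Place these $N$ quadruples near each $c_i$ by the map $x\mapsto c_i+sx$, where

$$s^\nu=\sqrt\lambda\,h^{-1-\theta/2}.$$

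We will fix $h$ first and then let $\lambda$, and hence $s$, be small.

To prove (a), extend $g\in\mathcal H$ to $\mathbb R^d$ with comparable norm, and put $\tilde g(x)=g(c_i+sx)$. By scaling, the Fourier transform of $\tilde g$ satisfies

$$\Big(\int|\omega|^{2\sigma}|\mathcal F\tilde g(\omega)|^2\,d\omega\Big)^{1/2}\le Cs^\nu\|g\|.$$

The part of $\tilde g$ with frequencies $|\omega|>1$ thus has $H^\sigma$ norm at most $Cs^\nu\|g\|$. For the other part, all derivatives of orders $2,\dots,\lceil\sigma\rceil$ are uniformly bounded by $Cs^\nu\|g\|$. This follows from the Cauchy–Schwarz inequality, since $\int_{|\omega|\le1}|\omega|^{4-2\sigma}d\omega<\infty$ when $\nu<2$.

Hence $\tilde g$ differs from an affine function by at most $Cs^\nu\|g\|$ in $H^\sigma(E)$. Affine functions have zero defect, so (10) bounds the mean absolute defect of $g$ by

$$Ch^{1+\theta}s^\nu\|g\|=Ch^{\theta/2}\sqrt\lambda\,\|g\|.$$

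To prove (b), let $\psi$ be $\chi(t/h)$ multiplied by a fixed smooth cutoff that is supported in $E$ and equals $1$ on $[-\frac12,\frac12]^d$. Then $\|\psi\|_{H^\sigma}\le C/h$. Choose a smooth $g_0$, of norm at most $C$, that takes the values $\phi_x$ on $F$ and vanishes on fixed neighbourhoods of the $c_i$. For small $s$, the function

$$g(x)=g_0(x)+\sum_i\psi\big((x-c_i)/s\big)$$

takes all the prescribed values exactly, and

$$\sqrt\lambda\,\|g\|\le C\sqrt\lambda\,(1+s^{-\nu}/h)=C\sqrt\lambda+Ch^{\theta/2}.$$

Choosing $h$ so that $Ch^{\theta/2}\le\varepsilon/2$ gives both (a) and (b) for all small $\lambda$. ∎
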